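# Optimal Robustness Certificates for Sparse Adversarial Attacks in Dimension-Free Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized ablation defends against $L_0$ attacks by letting a base classifier vote on random sets of $k$ out of $d$ pixels. Levine and Feizi proved that changing $\rho$ pixels moves each vote share by at most $\Delta(\rho)=1-\binom{d-\rho}{k}/\binom dk$, and Jia et al. proved that the resulting certificate is tight for the vote. An exhaustive search around the attacked image recovers the clean vote share with the smaller error $\frac12\Delta(2\rho)$, but takes exponential time. In this paper, we reach error $\frac12\Delta(2\rho)+\eta$ with $\mathrm{poly}(1/\eta)$ evaluations of the same base classifier and $\mathrm{poly}(1/\eta)$ arithmetic operations, independently of $d$, $k$ and $\rho$. More generally, every worst-case error bound achievable with unlimited computation is achieved to within $\eta$ at this cost. The vote cannot certify more than about $(d/k)\ln 2$ pixels, whereas our radius exceeds this by an unbounded factor as the margin approaches one. The results are theoretical: the polynomial has a large degree.

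## 1 Introduction

A sparse adversarial attack changes a few pixels of an image, by arbitrary amounts, in order to change its label. Because a defense that withstands today's attacks may fail against later ones, much work has gone into *certificates*: proofs that no attack on at most $\rho$ pixels can succeed.

Randomized smoothing gives certificates that treat the classifier as a black box (Lecuyer et al. 2019; Cohen et al. 2019; Lee et al. 2019). For sparse attacks, Levine and Feizi (2020) introduced *randomized ablation*, in which a base classifier sees only $k$ random pixels and the most likely label wins. The retained pixels meet the attacked ones with probability at most $\Delta(\rho)$, so no vote share moves by more than this. A lead of more than $2\Delta(\rho)$ is therefore safe. Jia et al. (2022) refined this certificate by rounding the vote shares, and showed that it is then tight.

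That tightness concerns the vote, and a different decision rule can do better. The reduction of Tramèr (2022) from detection to classification lowers the required lead to $\Delta(2\rho)$. However, it searches all images within distance $\rho$ of the input, which gives up the main advantage of smoothing: a number of evaluations that does not grow with the image or the attack. The Discussion section compares these approaches.

In this work, we remove the search. An attacker may control nearly all of the votes, but the remaining votes have a special structure. If the pixels of an uncorrupted sample are revealed one at a time, then no pixel is ever much more likely to come next than under uniform sampling. We show that this property alone yields the optimal bound. It defines a concave program with exponentially many variables, for which we find a good enough solution by storing every iterate as a short product of matrices. Finally, randomly grouping the pixels removes the dependence on the dimension.

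Some related ideas appear in private black-box estimation. Steinke and Steinke (2026) aggregate overlapping subsamples by solving a hitting set problem, and note that this step may be intractable. Brown et al. (2026) obtain polynomial time for monotone statistics. We assume nothing about the base classifier.

Our contributions are the following:

- We give a fully polynomial, dimension-free procedure that attains every achievable worst-case error bound for randomized ablation, up to an additive $\eta$.
- We derive a classifier of the same order of cost whose required lead is arbitrarily close to the optimal value $\Delta(2\rho)$.
- We prove that a dimension-free number of *independent* ablations cannot achieve this improvement in the error bound.

## 2 Preliminaries and Notation

We largely follow the notation of Levine and Feizi (2020). Images belong to $\mathcal S^d$, where $\mathcal S$ is a finite set of at least two pixel values, and $\|x-x'\|_0$ counts the pixels where two images differ. Fix $1\le k\le d$. A *mask* is a $k$-element subset of $[d]$, and $T$ denotes a uniformly random mask. The *ablation* $x_T$ replaces every pixel outside $T$ by a null symbol. A base classifier $f$ maps ablations to $[c]$, where $c\ge2$. The vote share of class $i$ is
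$$p_i(x)=\Pr(f(x_T)=i),$$
and its *margin* is $p_i(x)-\max_{j\ne i}p_j(x)$.

The probability that $T$ avoids $t$ given pixels is
$$\beta(t)=\prod_{l=0}^{k-1}\Big(1-\frac t{d-l}\Big)=\prod_{j=0}^{t-1}\Big(1-\frac k{d-j}\Big)\qquad(0\le t\le d-k).\tag{1}$$
We set $\beta(t)=0$ for $t>d-k$, and $\Delta=1-\beta$. We write $\beta_{d,k}$ and $\Delta_{d,k}$ when the parameters vary. The increment $\Delta(t+1)-\Delta(t)$ is $\binom{d-t-1}{k-1}/\binom dk$ for $t<d$ and zero afterwards, so $\Delta$ is nondecreasing and concave.

For $S,U\subseteq[d]$, let $a_S(U)=\mathbf 1[U\cap S=\emptyset]$. Let $u_+=\max(u,0)$, and let $\mathrm{clip}(u)$ be the point of $[0,1]$ nearest to $u$. An *error profile* is a nondecreasing function $E:\mathbb Z_{\ge0}\to[0,\infty)$.

The *cost* of a procedure counts evaluations of $f$ and $E$, random draws, and exact arithmetic operations, including comparisons, square roots and the rounding of parameters. It excludes drawing and writing out the pixels passed to $f$, which in our procedure takes $k\cdot\mathrm{poly}(1/\eta)$ further operations on pixel indices.

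## 3 Certifiably Robust Classification Scheme

Theorem 1 of Levine and Feizi states that $|p_i(x')-p_i(x)|\le\Delta(\rho)$ whenever $\|x-x'\|_0\le\rho$. We read it as a guarantee for estimating the clean share $p_i(x)$ from the attacked image $x'$. Their estimate is the mean of a random vote. Ours is the mean of a random score built from several correlated votes.

**Theorem 1.** *Let $E$ be an error profile, and consider the condition*
$$E(r)+E(s)\ge\Delta(r+s)\qquad\text{for all integers }r,s\ge0.\tag{2}$$

*(a) There are an absolute constant $C$ and a single randomized procedure with the following property. Given $d$, $k$, a profile satisfying (2), $\eta\in(0,\frac12]$, any base classifier $f$, a class $i$ and an image $x'$, it returns a score $Z_i(x')\in[0,1]$ at cost at most $\eta^{-C}$. It evaluates $f$ only on ablations of $x'$. For every $\rho$ and all images with $\|x-x'\|_0\le\rho$, the mean score $P_i(x')=\mathbb EZ_i(x')$ satisfies*
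$$|P_i(x')-p_i(x)|\le E(\rho)+\eta.\tag{3}$$

*(b) If (2) fails, there is a base classifier for which no functions $P_i$, however computed, satisfy (3) once $\eta$ is small enough.*

The bound of Levine and Feizi corresponds to $E=\Delta$. For a chosen radius $\rho$, we may instead take
$$E_\rho(r)=\tfrac12\Delta(2\rho)+(r-\rho)\big(\Delta(2\rho+1)-\Delta(2\rho)\big).\tag{4}$$
Concavity of $\Delta$ gives (2), and hence also $E_\rho\ge0$. The error at radius $\rho$ is then
$$\boxed{\;|P_i(x')-p_i(x)|\le\tfrac12\Delta(2\rho)+\eta.\;}$$
For $1\le\rho\le d/2$, the difference $2\Delta(\rho)-\Delta(2\rho)$ is the probability that a mask meets both of two disjoint sets of $\rho$ pixels. Thus the improvement is strict for every $k\ge2$ and small enough $\eta$.

The proof uses three lemmas. Fix a function $h$ from masks to $[0,1]$, which will indicate the votes for class $i$ at $x'$, and put
$$\phi(S)=\mathbb E[h(T)a_S(T)].$$
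This is the vote that survives when the pixels in $S$ are discarded. Minimizing $\phi(S)$ over sets of a given size is NP-hard, even to inverse-polynomial accuracy, since for $k=2$ it decides vertex cover. We therefore use a relaxation.

Fix integers $r,s\ge0$ with $r+s\le d-k$. List the elements of $T$ in uniformly random order as $\tau=(\tau_1,\dots,\tau_k)$. For any real function $w$ on subsets of $[d]$, define
$$W_l=\mathbb E[w(T)\mid\tau_1,\dots,\tau_l],\qquad \lambda_l=\frac{d-l}{d-r-l},\qquad\kappa=\frac{\beta(r+s)}{\beta(r)},$$
$$F(w)=\mathbb E\Big[\kappa\,w(T)-\big(w(T)-h(T)\big)_+-\sum_{l=0}^{k-1}\big(W_{l+1}-\lambda_lW_l\big)_+\Big].\tag{5}$$
Note that $1\le\lambda_l\le d$ for $0\le l<k$. The last sum penalizes weightings that favor any next pixel too strongly, as in the block sources of Chor and Goldreich (1988).

**Lemma 1.** *(a) $F(w)\le\phi(S)$ for every $w$ and every $S$ of size $s$.*

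*(b) $F(a_R)=\phi(R)+\Delta(r)-\Delta(r+s)$ for every $R$ of size $r$.*

*Proof.* (a) Let $I_l$ indicate that $\tau_1,\dots,\tau_l\notin S$. Put $m_l=\mathbb E[I_lW_l]$ and $\delta_l=\mathbb E(W_{l+1}-\lambda_lW_l)_+$. Since $m_l=\mathbb E[I_lW_{l+1}]$,
$$\begin{aligned}m_l-m_{l+1}&=\mathbb E\big[I_l\mathbf 1[\tau_{l+1}\in S]\,W_{l+1}\big]\\&\le\lambda_l\,\mathbb E\big[I_l\mathbf 1[\tau_{l+1}\in S]\,W_l\big]+\delta_l=\lambda_l\frac s{d-l}\,m_l+\delta_l.\end{aligned}$$
Hence
$$m_{l+1}\ge\Big(1-\frac s{d-r-l}\Big)m_l-\delta_l.$$
These factors lie in $(0,1]$, and by (1) their product is $\kappa$. So $m_k\ge\kappa\,\mathbb Ew(T)-\sum_l\delta_l$. On the other hand,
$$m_k=\mathbb E[a_S(T)w(T)]\le\phi(S)+\mathbb E(w(T)-h(T))_+.$$
Combining the two bounds gives (a).

(b) For $w=a_R$ we have $W_l=\mathbf 1[\tau_1,\dots,\tau_l\notin R]\prod_{j=l}^{k-1}\lambda_j^{-1}$, so the last sum in (5) vanishes. The first term has mean $\beta(r+s)$. Also, $(a_R-h)_+=a_R(1-h)$ has mean $\beta(r)-\phi(R)$. Subtracting gives (b). ∎

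By (a), every $w$ gives a valid lower bound on the surviving vote. By (b), it is enough to find a $w$ that does as well as the functions $a_R$. This is easier than maximizing $F$, because each $a_R$ is a product over pixels.

**Lemma 2.** *For $r+s\le d-k$ and $\gamma,\delta\in(0,\frac12]$, one can compute from evaluations of $h$, at cost $\mathrm{poly}(d,1/\gamma,1/\delta)$, a number $q_{r,s}$ such that, with probability at least $1-\delta$,*
$$\max_{|R|=r}\phi(R)+\Delta(r)-\Delta(r+s)-\gamma\;\le\;q_{r,s}\;\le\;\min_{|S|=s}\phi(S)+\gamma.$$

The third lemma replaces the image by a smaller one whose pixels are random blocks.

**Lemma 3.** *Let $0<\gamma\le\frac1{10}$. There are explicit positive integers $b,d',k'$ with*
$$b\le k\le k'b,\qquad d'b\le d,\qquad k'\le d'=O\big(\gamma^{-4}\ln^5(1/\gamma)\big),$$
*and an explicit nondecreasing map $\psi:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$, with the following properties.*

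*(a) $\Delta_{d',k'}(r+s)\le\Delta_{d,k}(\psi(r)+\psi(s))+2\gamma$ for all $r,s\ge0$.*

*(b) Cut a uniformly random sequence of $d'b$ distinct pixels into $d'$ consecutive blocks of length $b$. For any fixed set of at most $\rho$ pixels, the number $\bar\rho$ of blocks meeting it satisfies $\psi(\bar\rho)\le\rho$ with probability at least $1-\gamma$.*

Lemmas 2 and 3 are proved in Appendices A–C.

*Proof of Theorem 1.* (a) Let $\gamma=\eta/5$.

*Step 1: cost polynomial in $d$.* Take $h(T)=\mathbf 1[f(x'_T)=i]$. For $0\le r,s\le d$ with $r+s\le d-k$, compute $q_{r,s}$ by Lemma 2 with $\delta=\gamma/(d+1)^2$. For the other pairs, set $q_{r,s}=0$. Return
$$Z=\mathrm{clip}\Big(\min_{0\le s\le d}\ \max_{0\le r\le d}\ \big(q_{r,s}+E(s)\big)\Big).$$
With probability at least $1-\gamma$, all the calls to Lemma 2 succeed. Suppose that they do.

Let $x$ be any image, let $S$ be the set where it differs from $x'$, and let $t=|S|$. Masks avoiding $S$ give the same ablation of both images, so
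$$\phi(S)\le p_i(x)\le\phi(S)+\Delta(t).$$
Consequently, for all $r$ and $s$,
$$q_{r,t}\le p_i(x)+\gamma,\qquad q_{t,s}\ge p_i(x)-\Delta(t+s)-\gamma.$$
Both bounds also hold for the entries set to zero; for the second, this is because $\Delta(t+s)=1$ there.

Taking $s=t$ shows that the min–max is at most $p_i(x)+E(t)+\gamma$. Taking $r=t$ and using (2) shows that it is at least $p_i(x)-E(t)-\gamma$. Clipping cannot increase the error, so
$$|Z-p_i(x)|\le E(\|x-x'\|_0)+\gamma.\tag{6}$$

*Step 2: removing the dimension.* Draw blocks as in Lemma 3. Each image $x$ determines a coarse image $\bar x\in(\mathcal S^b)^{d'}$. Define a coarse base classifier as follows: given $k'$ retained blocks, keep their first $k$ pixels in the order of the drawn sequence, and apply $f$. Let $\bar p_i$ denote its vote shares.

For any fixed choice of $k'$ block indices, the kept pixels occupy fixed positions in a uniformly random sequence. They therefore form a uniform mask, and
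$$\mathbb E\,\bar p_i(\bar x)=p_i(x).\tag{7}$$
By Lemma 3(a), the profile $\bar E(r)=E(\psi(r))+\gamma$ satisfies (2) for the parameters $(d',k')$. Let $Z_i(x')$ be the output of Step 1 for $\bar x'$, the coarse classifier and $\bar E$. Its cost is $\mathrm{poly}(d',1/\gamma)\le\eta^{-C}$.

Suppose $\|x-x'\|_0\le\rho$. By (6) and Lemma 3(b), with probability at least $1-2\gamma$,
$$|Z_i(x')-\bar p_i(\bar x)|\le E(\rho)+2\gamma.$$
The left side is always at most one. Taking expectations and using (7) bounds $|P_i(x')-p_i(x)|$ by $E(\rho)+4\gamma$, which proves (3).

(b) Suppose $E(r)+E(s)<\Delta(r+s)$. Choose $x,y$ at distance $\min(r+s,d)$, and choose $x'$ within $r$ of $x$ and within $s$ of $y$. Let $f$ return class 1 exactly on the ablations of $x$. Then $p_1(x)-p_1(y)=\Delta(r+s)$. Applying (3) at $x'$ to both images forces $\Delta(r+s)\le E(r)+E(s)+2\eta$, which is false for small $\eta$. ∎

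### 3.1 Robustness Certificates

Fix a radius $\rho$, use the profile (4), and define the smoothed classifier $g^*(x')=\arg\max_iP_i(x')$.

**Corollary 1.** *If class $i$ has margin greater than $\Delta(2\rho)+2\eta$ at $x$, then $g^*(x')=i$ whenever $\|x-x'\|_0\le\rho$. More generally, a margin greater than $2E_\rho(r)+2\eta$ certifies radius $r$.*

*Proof.* Within distance $r$ of $x$, inequality (3) gives, for every $j\ne i$,
$$P_i(x')-P_j(x')\ge p_i(x)-p_j(x)-2E_\rho(r)-2\eta>0.\qquad∎$$

The threshold $\Delta(2\rho)$ is optimal up to $1/\binom dk$. For $1\le\rho\le d/2$, take $x,y$ at distance $2\rho$. Assign class 1 to the ablations belonging only to $x$ and class 2 to those belonging only to $y$. Split the common ablations between these classes as evenly as possible. The two classes have margins at least $\Delta(2\rho)-1/\binom dk$ at $x$ and $y$ respectively, yet some image is within $\rho$ of both.

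Like other smoothed classifiers, $g^*$ is evaluated by sampling. Let $\hat g$ return the class with the largest average over $N$ independent scores.

**Corollary 2.** *Call $(x,x',i)$ certified if $\|x-x'\|_0\le\rho$ and class $i$ has margin greater than $\Delta(2\rho)+4\eta$ at $x$.*

*(a) If $N\ge\ln(2c/\alpha)/(2\eta^2)$, then each certified triple has $\hat g(x')=i$ with probability at least $1-\alpha$.*

*(b) Let $N\ge\ln(2c|\mathcal S|^d/\alpha)/(2\eta^2)$, and draw the random seed once for all inputs. With probability at least $1-\alpha$, the resulting deterministic classifier has $\hat g(x')=i$ for all certified triples simultaneously.*

*Proof.* By Hoeffding's inequality, each average differs from its mean by more than $\eta$ with probability at most $2e^{-2N\eta^2}$. Take a union bound over the classes, and for (b) also over the images $x'$. Then argue as in Corollary 1. ∎

Part (b) protects against an attacker who knows the seed, at a cost linear in $d\ln|\mathcal S|$.

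### 3.2 Architectural and Training Considerations

The base classifier needs no modification or retraining. The certificate depends only on the ordinary shares $p_j(x)$, so the usual Monte Carlo confidence bounds can be substituted in both corollaries. Only the prediction rule changes. Moreover, the masks on which our procedure evaluates $f$ do not depend on its answers. They can be drawn in advance and shared among all classes.

## 4 Results

We compare radii for the same base classifier and the same margin $m<1$. When $k$ and $d/k$ both tend to infinity, (1) gives $\beta(\lfloor ud/k\rfloor)\to e^{-u}$ for fixed $u$. The certified radii are then asymptotically
$$\text{vote: }\ \frac dk\ln\frac1{1-m/2},\qquad\qquad\text{Corollary 1: }\ \frac d{2k}\ln\frac1{1-m+2\eta}\quad(2\eta<m).$$
The first is below $(d/k)\ln2$. With $\eta=(1-m)/2$, the ratio of the second to the first is unbounded as $m\to1$, and the cost is polynomial in $1/(1-m)$.

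Table 1 uses the parameters of Levine and Feizi. An image that they certify at radius $\rho_0$ has $p_i(x)>\frac12+\Delta(\rho_0)$ at their confidence level, and so has margin greater than $2\Delta(\rho_0)$. Their reported medians therefore imply lower bounds on the medians for $g^*$.

| | MNIST | CIFAR-10 | ImageNet |
|---|---|---|---|
| $(d,k)$ | (784, 45) | (1024, 75) | (50176, 1000) |
| Reported median radius $\rho_0$ | 8 | 7 | 16 |
| Implied margin $2\Delta(\rho_0)$ | 0.756 | 0.828 | 0.551 |
| Radius $\rho$ from Corollary 1 | **11** | **11** | **19** |
| Required margin $\Delta(2\rho)+2\eta$ | 0.743 | 0.826 | 0.545 |
| Radius at margin 0.98, vote | 11 | 8 | 33 |
| Radius at margin 0.98, Corollary 1 | **28** | **22** | **86** |

*Table 1: Radii calculated from (1) with $\eta=0.005$. Each bold entry uses the profile (4) for that radius. We have not run the classifier.*

## 5 Discussion

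### 5.1 Comparison to Tramèr (2022) and Other Certificates

Consider the detector that accepts a label when its margin exceeds $\Delta(2\rho)$, and otherwise rejects. By the theorem of Levine and Feizi, images accepted with different labels are more than $2\rho$ apart. Tramèr's reduction classifies $x'$ by searching for an accepted image within distance $\rho$. The existence of an inefficient rule with threshold $\Delta(2\rho)$ thus follows from earlier work, and condition (2) reflects the same ball-packing argument. Our contribution is to attain these limits at fully polynomial, dimension-free cost.

The tightness theorem of Jia et al. (2022) applies to the rule $\arg\max_ip_i$, so it does not conflict with Corollary 1. Hammoudeh and Lowd (2023) train separate models on disjoint sets of pixels. They report median radii of 12 on MNIST and 13 on CIFAR-10, at lower clean accuracy than Levine and Feizi. Table 1 holds the base classifier fixed and does not claim an empirical record.

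### 5.2 Alternative Sampling of Masks

The usual implementation of randomized ablation draws its masks independently. The next result, proved in Appendix D, shows why ours are correlated.

**Proposition 1.** *Suppose an estimator accesses $f$ only through $N$ independent uniform masks and their labels at $x'$, and returns a number in $[0,1]$ with mean $P$. For each $1\le\rho\le d$, there are $f,x,x'$ with $\|x-x'\|_0=\rho$ and*
$$|P-p_1(x)|\ge\min\{\Delta(\rho),\tfrac12\}-N^2k^2/d.$$

Thus, for fixed $N$ and $k$, the error $\min\{\Delta(\rho),\frac12\}$ cannot be improved with independent masks as $d\to\infty$.

### 5.3 Limitations

We have not optimized $C$, and the value given by our proof exceeds one hundred. Theorem 1 is therefore a statement about complexity and does not yet give a usable implementation.

Also, the profile (4) gains at the chosen radius by accepting some error on unperturbed images. This trade-off is unavoidable: by (2), $E(0)=0$ forces $E\ge\Delta$.

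## 6 Conclusion

We showed that every achievable worst-case bound for recovering ablation vote shares under a sparse attack can be attained to within $\eta$ at cost $\mathrm{poly}(1/\eta)$. In particular, the margin needed by an efficient rule falls from $2\Delta(\rho)$ to essentially the optimal $\Delta(2\rho)$, for every base classifier. Lowering the degree of the polynomial to a practical value remains open.

## Appendix A: Compressing a Weight Function

Identify subsets of $[d]$ with vectors $y\in\{0,1\}^d$. Let $\mu$ be the Bernoulli distribution with mean $k/(d+1)$. Norms and inner products of functions on $\{0,1\}^l$ are taken in $L^2(\mu^l)$, and $\Pi_V$ denotes orthogonal projection onto $V$. Since $k$ is a mode of the corresponding binomial distribution,
$$\zeta:=\mu^d(|y|=k)\ge\frac1{d+1}.$$
Conditioned on $|y|=k$, the vector $y$ is a uniform mask.

A *tensor train of width $B$* (Oseledets 2011) is a function $w(y)=M_1(y_1)\cdots M_d(y_d)$, where each matrix has at most $B$ rows and columns and the product is a scalar. Its conditional means on masks can be computed exactly at cost $\mathrm{poly}(d,B)$. Indeed, for $|J|\le k$, the mean $\mathbb E[w(T)\mid J\subseteq T]$ is the coefficient of $X^k$ in
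$$\binom{d-|J|}{k-|J|}^{-1}\prod_{j=1}^d\big(\mathbf 1[j\notin J]\,M_j(0)+X\,M_j(1)\big).\tag{8}$$

The next lemma adapts the left-to-right sweep of Cramer et al. (2010), which Bakshi et al. (2024, Appendix B) used to preserve correlations with quantum product states. We implement it by sampling columns, in the spirit of Frieze et al. (2004).

**Lemma 4.** *Given evaluation access to $v:\{0,1\}^d\to[0,1]$ and an integer $B\ge1$, one can construct a random tensor train $\tilde v$ of width $B$, using $(d+1)B^2$ evaluations and $\mathrm{poly}(d,B)$ operations, such that $\mathbb E\|\tilde v\|^2\le2$ and, for every $R\subseteq[d]$,*
$$\mathbb E\|\tilde v-a_R\|^2\le\|v-a_R\|^2+5d/\sqrt B.$$

*Proof.* Suppose $|u|\le1$ and $V$ has orthonormal basis $\varphi_1,\dots,\varphi_m$. The *$M$-sample estimate* of $\Pi_Vu$ replaces each coefficient $\langle u,\varphi_j\rangle$ by the average of $u\varphi_j$ over the same $M$ independent points. It lies in $V$ and is unbiased. Its mean squared error is at most $m/M$, because $\|u\varphi_j\|\le1$.

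*Construction.* Set $V_0=\mathbb R$. For $l=1,\dots,d$, build a space $V_l$ of functions of the first $l$ coordinates as follows.

1. Let $V_l^+=V_{l-1}\otimes L^2(\mu)$, which has dimension at most $2B$.
2. Independently for $j=1,\dots,B$, draw a suffix $z_j\sim\mu^{d-l}$, and let $\xi_j$ be the $B$-sample estimate of $\Pi_{V_l^+}v(\cdot,z_j)$.
3. Draw $n$ uniformly from $\{0,\dots,B-1\}$, and set $V_l=\mathrm{span}(\xi_1,\dots,\xi_n)$.

Let $\tilde v$ be the $B^2$-sample estimate of $\Pi_{V_d}v$. Then $\mathbb E\|\tilde v\|^2\le1+1/B\le2$.

Gram–Schmidt in the coordinates of $V_l^+$ gives an orthonormal basis of $V_l$. Written as a row vector, this basis is the basis of $V_{l-1}$ times a matrix $M_l(y_l)$. So $\tilde v$ is a tensor train of width $B$, and the cost is as stated. If some $V_l$ is zero, then $\tilde v=0$.

*Error in one step.* Let $Q_l=\Pi_{V_l}\otimes I$, acting on $L^2(\mu^d)$, so that $Q_0=I$. Fix $l$ and condition on $V_{l-1}$. Write $a_R=a'\otimes a''$, where $a'$ depends on the first $l$ coordinates and both factors take values in $\{0,1\}$.

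For $0\le j\le B$, let $u_j$ be the component of $\Pi_{V_l^+}a'$ orthogonal to $\xi_1,\dots,\xi_j$. Then
$$(Q_{l-1}-Q_l)a_R=u_n\otimes a''.$$
Because $u_j\in V_l^+$ and the estimates are unbiased, for $j<B$ we have
$$\langle v,u_j\otimes a''\rangle=\mathbb E\big[a''(z_{j+1})\langle\xi_{j+1},u_j\rangle\,\big|\,\xi_1,\dots,\xi_j\big].$$
Since $\xi_{j+1}\perp u_{j+1}$,
$$|\langle\xi_{j+1},u_j\rangle|\le\|\xi_{j+1}\|\,\|u_j-u_{j+1}\|.$$
The vectors $u_j-u_{j+1}$ are mutually orthogonal, and their squared norms sum to at most $\|u_0\|^2\le1$. Also, $\mathbb E\|\xi_j\|^2\le1+2B/B=3$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\big|\langle v,(Q_{l-1}-Q_l)a_R\rangle\big|\le\frac1B\sum_{j=0}^{B-1}\mathbb E\big[\|\xi_{j+1}\|\,\|u_j-u_{j+1}\|\big]\le\sqrt{3/B}.$$

*Total error.* Summing over $l$ gives $\mathbb E|\langle v,a_R-Q_da_R\rangle|\le d\sqrt{3/B}$. Since $Q_d$ is an orthogonal projection,
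$$\|Q_dv-a_R\|^2\le\|v-a_R\|^2+2\langle v,a_R-Q_da_R\rangle.$$
The final unbiased estimate adds at most $1/B$ to the expected squared distance. Finally, $2d\sqrt{3/B}+1/B\le5d/\sqrt B$. ∎

## Appendix B: Proof of Lemma 2

We alternate gradient steps with compression. Gopalan et al. (2008) used this pattern with sparse Fourier expansions in place of tensor trains.

*A supergradient.* Given $w$, let $\chi_l=\mathbf 1[W_{l+1}>\lambda_lW_l]$ and $\bar\chi_l=\mathbb E[\chi_l\mid\tau_1,\dots,\tau_l]$. Define
$$G(\tau)=\kappa-\mathbf 1[w(T)>h(T)]-\sum_{l=0}^{k-1}(\chi_l-\lambda_l\bar\chi_l).$$
Then $|G|\le1+kd\le2d^2$.

Let $u$ be another function, with conditional means $U_l$. We have
$$\mathbb E(U_{l+1}-\lambda_lU_l)_+\ge\mathbb E[\chi_l(U_{l+1}-\lambda_lU_l)]=\mathbb E[(\chi_l-\lambda_l\bar\chi_l)u(T)],$$
and $(u-h)_+\ge\mathbf 1[w>h](u-h)$. Both inequalities are equalities at $u=w$. Hence
$$F(u)-F(w)\le\mathbb E\big[G(\tau)\,(u(T)-w(T))\big].$$

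For an ordering $\pi$ of $[d]$, define $G_\pi$ on $\{0,1\}^d$ as follows. On a mask, it equals $G/\zeta$, with the mask listed in the order $\pi$. Elsewhere it is zero. For uniformly random $\pi$,
$$F(u)-F(w)\le\mathbb E_\pi\langle G_\pi,u-w\rangle,\qquad\|G_\pi\|^2\le4d^4/\zeta\le L:=8d^5.\tag{9}$$
If $w$ is a tensor train, a value of $G_\pi$ requires at most one evaluation of $h$ and $O(kd)$ uses of (8).

*The iteration.* Set
$$\epsilon=\gamma/3,\qquad\sigma=\frac\epsilon{2L},\qquad N=\Big\lceil\frac1{\sigma\epsilon}\Big\rceil,\qquad B=\Big\lceil\Big(\frac{5d}{\sigma^2L}\Big)^2\Big\rceil.$$
Start from $w_0=0$. Given $w_j$, draw a fresh $\pi$ and form $G_\pi$ at $w_j$. Obtain $w_{j+1}$ by applying Lemma 4 to $\mathrm{clip}(w_j+\sigma G_\pi)$. Each iterate is stored explicitly with width $B$, so the cost of a step does not grow with $j$.

Let $R$ maximize $\phi$ among sets of size $r$, and put $F^*=F(a_R)$. Clipping does not increase the distance to $a_R$. By (9), Lemma 4 and the choice of $B$,
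$$\mathbb E\|w_{j+1}-a_R\|^2\le\mathbb E\|w_j-a_R\|^2-2\sigma\,\mathbb E[F^*-F(w_j)]+2\sigma^2L.$$
Let $\bar F=\frac1N\sum_{j<N}F(w_j)$. Summing over $j<N$ and using $\|a_R\|\le1$ gives
$$F^*-\mathbb E\bar F\le\frac1{2\sigma N}+\sigma L\le\epsilon.$$

*Amplification.* Lemma 1 gives $\bar F\le1$ and $F^*\ge-1$. If $\omega=\Pr(\bar F\ge F^*-2\epsilon)$, it follows that
$$F^*-\epsilon\le\mathbb E\bar F\le F^*-2\epsilon+3\omega,$$
so $\omega\ge\epsilon/3$. Run the iteration independently $\lceil(3/\epsilon)\ln(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some iterate has $F(w)\ge F^*-2\epsilon$. Let $N'$ be the total number of iterates.

*Estimating the values.* Let $Y$ be the integrand in (5). It can be evaluated using (8) and one evaluation of $h$. Since $h\ge0$,
$$|Y|\le2|w(T)|+\sum_{l<k}\big(|W_{l+1}|+d|W_l|\big).$$
Conditional expectation contracts $L^2$, so for fixed $w$,
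$$\mathbb EY^2\le(2+k(d+1))^2\,\mathbb Ew(T)^2\le16d^4\|w\|^2/\zeta\le32d^5\|w\|^2.$$
Every iterate has $\mathbb E\|w\|^2\le2$. Estimate each $F(w)$ from $\lceil128d^5N'/(\delta\epsilon^2)\rceil$ fresh samples of $Y$. By Chebyshev's inequality and a union bound, all the estimates are within $\epsilon$ with probability at least $1-\delta/2$.

Return the largest estimate as $q_{r,s}$. With probability at least $1-\delta$, it is at least $F^*-3\epsilon$ and, by Lemma 1(a), at most $\min_{|S|=s}\phi(S)+\epsilon$. Lemma 1(b) gives the stated lower bound. All parameters are polynomial in $d$, $1/\gamma$ and $1/\delta$. ∎

## Appendix C: Proof of Lemma 3

Random grouping of coordinates is a standard device in property testing (Fischer et al. 2004). We first merge pixels to reduce $k$, and then discard blocks to reduce $d$. Put
$$\Lambda=\ln(1/\gamma),\qquad K=\lceil6\Lambda^2/\gamma\rceil,\qquad D=\lceil32K^2\Lambda/\gamma^2\rceil,\qquad\theta=k/d.$$
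Let $b=k$ if $\theta>1-\gamma$, and $b=\max(1,\lfloor k/K\rfloor)$ otherwise. Set
$$k'=\lceil k/b\rceil\le2K,\qquad n=\lfloor d/b\rfloor,\qquad d'=\min(n,D).$$

*Merging.* We claim that $k'\le n$ and
$$\beta_{n,k'}(t)\ge\beta_{d,k}(t)-\gamma\qquad\text{for all }t\ge0.\tag{10}$$
If $\theta>1-\gamma$, then $n=k'=1$ and $\beta_{d,k}(t)<\gamma$ for $t\ge1$, so the claim holds. If $b=1$, it is immediate.

Otherwise, $b\le k/K$ and $\theta\le1-\gamma$. By (1), $\beta_{d,k}(t)\le(1-\theta)^t$, which proves (10) when $\theta t\ge\Lambda$. Suppose $\theta t<\Lambda$, and let $u=\gamma/\Lambda$. Then $b\le ku/6$ and $bt\le du/6$, so
$$0<\frac{k'}{n-t}\le\frac{k+b}{d-b-bt}\le\theta\,\frac{1+u/6}{1-u/3}\le\theta(1+u)<1.$$
The case $t=0$ gives $k'<n$. In general, (1) gives
$$\beta_{n,k'}(t)\ge(1-\theta(1+u))^t\ge(1-\theta)^t-t\theta u\ge\beta_{d,k}(t)-\gamma.$$
This proves the claim. Since $D\ge2K$, all the size conditions of the lemma hold. If $n\le D$, take $\psi$ to be the identity. Then (a) follows from (10), and (b) holds with certainty.

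*Discarding blocks.* If $n>D$, let
$$A=\sqrt{D\Lambda/2},\qquad\psi(r)=\max\{0,\lceil(r-A)n/D\rceil\}.$$
For $t=\psi(r)+\psi(s)$ we have $(r+s)/D\le t/n+2A/D$. Among $k'$ independent draws from $[D]$, a repetition has probability at most $k'^2/(2D)$. Therefore
$$\begin{aligned}\beta_{D,k'}(r+s)&\ge\Big(1-\frac{r+s}D\Big)_+^{k'}-\frac{k'^2}{2D}\\&\ge\Big(1-\frac tn\Big)_+^{k'}-\frac{2k'A}D-\frac{k'^2}{2D}\;\ge\;\beta_{n,k'}(t)-\gamma.\end{aligned}$$
The last step uses (1), $2k'A/D\le\gamma/2$ and $k'^2/(2D)\le\gamma/2$. Together with (10), this proves (a).

For (b), extend the random sequence to $n$ blocks. At most $\rho$ of them meet the given set, and given their number, their indices are uniformly distributed. So $\bar\rho$ is conditionally hypergeometric, with $D$ draws and mean at most $\rho D/n$. Such a variable exceeds its mean by $A$ with probability at most $e^{-2A^2/D}=\gamma$ (Hoeffding 1963, Section 6). Outside this event, $\psi(\bar\rho)\le\rho$. ∎

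## Appendix D: Proof of Proposition 1

Write $\Delta=\Delta(\rho)$, $\beta=1-\Delta$ and $m=\min(\Delta,\frac12)$. Choose $u,v\in[0,1]$ with $\beta v=\min(\beta,\frac12)$ and $\Delta u+\beta v=\frac12$. Fix $x'$, draw a uniform set $S$ of $\rho$ pixels, and let $x$ differ from $x'$ exactly on $S$.

Define a random base classifier with labels 1 and 2. Independently for each mask $T$, give $x'_T$ label 1 with probability $v$ if $T$ avoids $S$, and with probability $u$ otherwise. Give label 1 to all other ablated images. Then $\mathbb Ep_1(x)=\Delta+\beta v=\frac12+m$. In a second experiment, exchange the two labels, so that $\mathbb Ep_1(x)=\frac12-m$.

The $N$ masks are pairwise disjoint except with probability at most $\epsilon=N^2k^2/(2d)$. Condition on any disjoint masks. By symmetry, the record of which masks meet $S$ has the same law as for a fixed $S$ and uniformly random disjoint masks. This law is within total variation distance $\epsilon$ of independent Bernoulli$(\Delta)$ variables. Hence the labels are within $\epsilon$ of independent fair coins.

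In both experiments, the estimator's observations are therefore within $2\epsilon$ of the same distribution. Its mean outputs differ by at most $4\epsilon$, while the mean targets differ by $2m$. In one experiment, the average of $|P-p_1(x)|$ is at least $m-2\epsilon$, and some instance attains this bound. ∎
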